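# When Inconsistency of Misspecified Bayesian Inference Forces Hypercompression, and When It Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grünwald and van Ommen attributed the failure of Bayesian inference under misspecification to *hypercompression*, in which Bayes codes the data much more briefly than the best element $\tilde P$ of the model. They asked whether failure is possible without it. We answer this question for i.i.d. data and arbitrary models of positive conditional densities.

Suppose that the truth has finite Kullback–Leibler divergence to $\tilde P$ and that the prior charges Kullback–Leibler neighborhoods of $\tilde P$. Then the segment from $\tilde P$ to the truth has a single critical point. Before it, every set of hypotheses that Bayes refutes exponentially fast under a correct model is still refuted. Beyond it, hypercompression is linear along a subsequence and even weak consistency fails. If the truth has bounded density with respect to $\tilde P$, contraction rates also transfer, at a price given by the hypercompression further along the segment. If the true density is positive and the redundancy is $o(\sqrt n)$, failure at a positive fraction of sample sizes forces hypercompression of order $\sqrt n$, even at the critical point. The exponent $1/2$ is sharp in both places.

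## 1 Introduction

**The Problem.** Grünwald and van Ommen (2014), henceforth GvO, showed by simulation that standard Bayesian regression can go badly wrong if only the noise model is misspecified. While it goes wrong, the cumulative log-loss of Bayes lies far *below* that of the KL (Kullback–Leibler) optimal distribution $\tilde P$. We write $H_n$ for this advantage after $n$ outcomes. Under a correct model, $H_n$ exceeds $K$ with probability at most $e^{-K}$.

GvO observed that a large $H_n$ requires a nonconcentrated posterior, and they left the converse as their sixth open problem. If the converse is false, hypercompression is one symptom among others. If it is true, one number accounts for the gap between the well-specified and the misspecified theory of Bayesian inference.

**The Solution: Correct Points Inside a Misspecified Sample.** Let $P^*$ be the truth and put $P_t=tP^*+(1-t)\tilde P$. A sample from $P_t$ contains a hidden subsample on which the model is correct. This leads to three results.

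1. *Rates transfer* (Theorem 1). Suppose $dP^*/d\tilde P$ is bounded. A contraction rate $\epsilon_n$ obtained for a correct model from testing and prior mass conditions remains valid under $P_t$, $t<1$, if the hypercompression under $P^*$ is $O(n\epsilon_n^2)$. For the countable, bounded-ratio models of GvO's Theorem 1, nonconcentration and hypercompression then have the same growth exponent for all but countably many $t$.
2. *There is one phase transition* (Theorem 2). Assume finite KL divergence and KL prior support. For all $t$ except at most one, weak inconsistency is equivalent to $\limsup H_n/n>0$. Below the critical value, exponential consistency under $\tilde P$ implies exponential consistency under $P_t$.
3. *A $\sqrt n$ law holds at $P^*$ itself* (Theorem 3). Suppose the true density is positive and Bayes falls behind $\tilde P$ by $o_P(\sqrt n)$ at most. Then, for any $K_n=o(\sqrt n)$, Bayes either predicts like $\tilde P$ or hypercompresses by $K_n$, at all but $o_P(n)$ of the first $n$ sample sizes.

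Theorem 4 shows that the two assumptions in the third result cannot be dropped. In particular, with redundancy $n^\beta$, for any $\beta\in(1/2,1)$, there can be bad misspecification while $H_n\to-\infty$.

**The Type of Misspecification.** Theorems 1–3 concern the standard posterior, with learning rate 1. They need no convexity, central condition or bounded loss. The conditions on $P^*$ in Theorems 2 and 3 hold for Gaussian regression with a correct regression function and heteroskedastic Gaussian noise whose variance is bounded away from $0$ and $\infty$. The condition of Theorem 1 is stronger. It holds, for instance, in classification when $\tilde P$ gives every label a probability bounded away from zero. GvO's exactly noiseless in-liers have no density and are not covered.

### 1.1 Overview of this Paper

Section 2 introduces the setting. Sections 3–5 present the three results, followed by the counterexamples. Section 6 discusses related work. The proofs are in the appendices.

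## 2 Preliminaries: Setting, Hypercompression, Refutable Sets

### 2.1 Setting, Optimal Distribution, Hypercompression

The outcomes $Z_i=(X_i,Y_i)$ are i.i.d. The distribution $P^*$ has a conditional density $f^*(y\mid x)$. The model $\{f_\theta:\theta\in\Theta\}$ is a jointly measurable family of strictly positive conditional densities with respect to the same measure. Each $f_\theta$ defines a joint distribution $P_\theta$ with the $X$-marginal of $P^*$.

We fix $\tilde\theta$, with density $\tilde f$ and distribution $\tilde P$, and put $r_\theta=f_\theta/\tilde f$. Expectations under $P^*,\tilde P,P_\theta,P_t$ are written $E^*,\tilde E,E_\theta,E_t$. Thus $\tilde E r_\theta=1$. We take $\tilde\theta$ to be *optimal*: $E^*[-\log r_\theta]\ge0$ for all $\theta$. It is then optimal for every $P_t$, $0\le t\le1$.

For a prior $\Pi$ and measurable $A\subseteq\Theta$, define
$$M_n(A)=\int_A\prod_{i=1}^n r_\theta(Z_i)\,d\Pi(\theta),\qquad H_n=\log M_n(\Theta),\qquad \Pi_n(A)=\frac{M_n(A)}{M_n(\Theta)}.$$
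The predictive density is $\bar f_n=\int f_\theta\,d\Pi_n$, and $\bar r_n=\bar f_n/\tilde f$. We use the distances
$$h^2(\theta)=\tilde E(\sqrt{r_\theta}-1)^2,\qquad \mathrm{TV}(\bar f_n,\tilde f)=\tilde E(1-\bar r_n)_+ .$$

A positive $H_n$ is *hypercompression*, and $(-H_n)_+$ is the *redundancy*. The redundancy is controlled by prior mass. Clearly $H_n\ge\log\Pi(\{\tilde\theta\})$. More generally, for a sampling distribution $P$ let
$$N_\epsilon(P)=\{\theta: E_P[-\log r_\theta]\le\epsilon^2,\ E_P\log^2r_\theta\le\epsilon^2\}.$$
Jensen's inequality for $\Pi(\cdot\mid N_\epsilon(P))$, followed by Chebyshev's, gives the standard bound
$$P\big(H_n<\log\Pi(N_\epsilon(P))-2n\epsilon^2\big)\le 1/(n\epsilon^2).\tag{1}$$

GvO measure nonconcentration by the *cumulative mixability gap*
$$\Delta_n=H_n-U_n,\qquad U_n=\sum_{i=0}^{n-1}\int\log r_\theta(Z_{i+1})\,d\Pi_i(\theta).\tag{2}$$
By Jensen's inequality, $\Delta_n$ is nondecreasing. They call misspecification *bad* if $\bar f_i$ is far from every element of the model for a range of $i$. It is then, in particular, far from $\tilde f$.

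### 2.2 What Bayes Achieves if the Model Is Correct

We summarize the well-specified theory by
$$\rho_n(A)=\tilde E\sqrt{M_n(A)}.$$
This quantity is at most 1, and it is nonincreasing in $n$ by Jensen's inequality. It involves $P^*$ only through $\tilde P$. We call $A$ **refutable** if $\rho_n(A)$ tends to zero exponentially fast. There are three familiar sources of refutable sets.

*Tests and sieves.* Let $T$ be a $\{0,1\}$-valued test based on $n$ outcomes, with $\tilde ET\le a$ and $\int_AE_\theta(1-T)\,d\Pi\le a'$. Cauchy–Schwarz gives $\rho_n(A)\le\sqrt a+\sqrt{a'}$. So $A$ is refutable if it has exponentially powerful tests outside sets of exponentially small prior mass.

*Countable models.* Suppose the prior masses satisfy $\sum_\theta\pi(\theta)^m<\infty$ for some $m<1$. We may take $m\ge1/2$. Since $r^m\le(2m-1)r+2(1-m)\sqrt r$, we have $\tilde Er_\theta^m\le1-(1-m)h^2(\theta)$. Subadditivity of $x^m$ and Jensen's inequality then give constants $C,c>0$ with
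$$\rho_n(\{h>\epsilon\})\le Ce^{-cn\epsilon^2}\quad\text{for all }n,\epsilon.\tag{3}$$

*Half-spaces.* A half-space is a set $W=\{\theta:E_\theta\phi>\tilde E\phi+u\}$, where $\phi$ is measurable with values in $[0,1]$ and $0<u\le1$. Every mixture $f$ over $W$ has $\mathrm{TV}(f,\tilde f)\ge u$, and hence $\tilde E\sqrt{f/\tilde f}\le1-u^2/2$. Conditioning on one outcome at a time gives, for every prior,
$$\rho_n(W)\le(1-u^2/2)^n.\tag{4}$$
We call the posterior *weakly consistent* if $\Pi_n(W)\to0$ almost surely for each half-space $W$.

## 3 Convergence Rates: The Price of Misspecification

**Theorem 1.** *Suppose $f^*\le B\tilde f$ for some $B>1$. Let $0<t<1$ and $s=1-t$. For every prior, measurable $A$, sample size $n$ and $K>0$,*
$$\begin{aligned}P_t\big(\Pi_n(A)>2e^{-K}\big)\le{}&\max_{k\le n}P^*(H_k>K)+P_t(H_n<-K)\\&+e^{3BK/s}\big(\rho_{\lfloor sn/2\rfloor}(A)+e^{-sn/8}\big)+e^{-K}.\end{aligned}$$

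The first term is hypercompression, the second is redundancy, and the third refers to a correct model.

The proof splits the sample in two different ways. Hypotheses with $E^*r_\theta$ at most slightly above 1 gain little from the misspecified points, so the correct points eliminate them. For the other hypotheses we write $\tilde P$ itself as a mixture of $P^*$ and a distribution $R$. Since $\tilde Er_\theta=1$, whatever such a hypothesis gains under $P^*$ it loses under $R$. It can survive the $R$-points only if Bayes has hypercompressed the $P^*$-points.

**Corollary 1.** *Suppose $f^*\le B\tilde f$ and $0<t<1$. Let $\epsilon_n\downarrow0$ with $n\epsilon_n^2\uparrow\infty$. Assume that, for some constant $C>0$:*

1. *for every $D$ there is a $J$ with $\rho_n(\{h>J\epsilon_n\})\le e^{-Dn\epsilon_n^2}$ for all large $n$;*
2. *$\Pi(N_{\epsilon_n}(P_t))\ge e^{-Cn\epsilon_n^2}$;*
3. *$\max_{k\le n}P^*(H_k>Cn\epsilon_n^2)\to0$.*

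*Then $\Pi_n(h>J'\epsilon_n)\to0$ in $P_t$-probability for some $J'$.*

Condition 1 is what the Hellinger tests of Ghosal, Ghosh and van der Vaart (2000) deliver when the exponent in the prior mass outside the sieve can be chosen freely. Condition 2 is the usual prior mass requirement. Only Condition 3 is new.

In the setting of GvO's Theorem 1 we obtain bounds in both directions. Put $G_n(t)=E_t\max_{0\le k\le n}H_k$.

**Corollary 2.** *Let $\Theta$ be countable, with uniformly bounded density ratios, $\pi(\tilde\theta)>0$ and $\sum\pi(\theta)^m<\infty$ for some $m<1$. Suppose $f^*\le B\tilde f$. For $0<t<t'\le1$ there is a $C$ such that, for all $n\ge2$,*
$$G_n(t)-C\ \le\ E_t\Delta_n\ \le\ C\,\big(G_n(t')+\log n\big)\log n.$$
*Consequently, for all but countably many $t\in(0,1)$,*
$$\limsup_n\frac{\log(1+E_t\Delta_n)}{\log n}=\limsup_n\frac{\log(1+G_n(t))}{\log n}.$$

For a correct model $G_n\le1$, and the upper bound reduces to the $(\log n)^2$ that appears in GvO's theorem.

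## 4 Benign vs. Bad Misspecification: A Single Phase Transition

For consistency, finite KL divergence can replace the bound $f^*\le B\tilde f$. By the Hewitt–Savage law,
$$\gamma(t)=\limsup_n H_n/n$$
is $P_t$-almost surely constant. We call it the *hypercompression rate*.

**Theorem 2.** *Suppose that $D(P^*\|\tilde P)<\infty$ and that, for every $\epsilon>0$,*
$$\Pi\{\theta:E^*[-\log r_\theta]+\tilde E[-\log r_\theta]<\epsilon\}>0.$$
*Then $\gamma$ is finite and nonnegative, $\gamma(0)=0$, and $\gamma(t)/t$ is nondecreasing on $(0,1]$. Let $t_c=\sup\{t\in[0,1]:\gamma(t)=0\}$.*

*(a) If $t<t_c$, then for every refutable $A$, $P_t$-almost surely, $\Pi_n(A)\to0$ exponentially fast. In particular, the posterior is weakly consistent.*

*(b) If $t>t_c$, there are a half-space $W$ and $a,c>0$ such that, $P_t$-almost surely, for infinitely many $n$,*
$$\Pi_i(W)\ge1-e^{-cn}\quad\text{for all } i\in[(1-a)n,n].$$

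**Conclusion 1: the equivalence holds at all but one point of the segment.** For $t\ne t_c$, the posterior is weakly inconsistent if and only if $\gamma(t)>0$. If the sets $\{h>\epsilon\}$ are refutable, the same equivalence holds for Hellinger inconsistency, and for failure of $\bar f_n$ to converge to $\tilde f$ in total variation.

**Conclusion 2: reducing misspecification preserves consistency.** If Bayes is weakly consistent under $P^*$, then $t_c=1$, so it is weakly consistent under every $P_t$.

## 5 At the Critical Point: A Square-Root Law

Theorems 1 and 2(a) infer good behavior from the absence of hypercompression under a *more* misspecified distribution. The next result involves $P^*$ alone, so it also applies at a critical point.

**Theorem 3.** *Suppose $f^*>0$. Let $K_n\to\infty$ with $K_n=o(\sqrt n)$.*

*(a) For every prior and every $\epsilon>0$, in $P^*$-probability,*
$$\tfrac1n\,\#\{i<n:\ |H_i|\le K_n,\ \mathrm{TV}(\bar f_i,\tilde f)>\epsilon\}\to0.$$

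*(b) If also $D(P^*\|\tilde P)<\infty$ and $A$ is refutable, then, in $P^*$-probability,*
$$\tfrac1n\,\#\{i<n:\ |H_i|\le K_n,\ \Pi_i(A)>e^{-K_n}\}\to0.$$

*If the redundancy is $o_P(\sqrt n)$, both statements hold with $H_i\le K_n$ in place of $|H_i|\le K_n$.*

The redundancy condition holds if $\tilde\theta$ is an atom of the prior. By (1), it also holds if $\Pi(N_\epsilon(P^*))$ is at least a power of $\epsilon$ for small $\epsilon$, as when a regular parametric submodel with positive prior mass contains $\tilde\theta$.

The theorem rests on the fact that $H_i$ is a symmetric function of the data. Changing the law of one outcome from $P^*$ to $\tilde P$ therefore barely affects the law of $H_i$. But on an outcome from $\tilde P$, every deviation of $\bar f_i$ from $\tilde f$ pushes $H_i$ down. So $H_i$ cannot spend much time in a short interval while such deviations persist.

**Example [Noise Features].** Let $Y\in\{0,1\}$ with $P^*(Y=1)=p$. Let $X=(X^1,X^2,\dots)$ consist of i.i.d. Bernoulli$(q)$ bits, independent of $Y$. The model contains $\tilde f\equiv1/2$ and the set $A=\{f_j:j\ge1\}$, where
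$$f_j(1\mid x)=\begin{cases}0.98&\text{if }x^j=1,\\0.18&\text{if }x^j=0.\end{cases}$$
Put $\lambda_y=E^*[\sqrt{r_j(X,y)}]$, so that
$$\lambda_1=0.6+0.8q,\qquad\lambda_0=0.2q+\sqrt{1.64}\,(1-q).$$
Choose $p$ such that $p\log\lambda_1+(1-p)\log\lambda_0=0$. For $q=0.6$ this gives $p\approx0.856$, and for $q=0.5$ it gives $p=1$. By the strict Jensen inequality, all $f_j$ have the same excess risk $d=E^*[-\log r_j]>0$. The *basic prior* gives mass $1/2$ to $\tilde f$ and spreads the rest over $A$ in proportion to $j^{-2}$. The set $A$ is refutable by (3).

**Theorem 4.**

*(a) [The order $\sqrt n$ is attained.] For $q=0.6$ and the basic prior, $\max_{i\le n}H_i=O_P(\sqrt n)$, while $E^*\Pi_n(A)\to1/2$ and $E^*\Delta_n\asymp n$.*

*(b) [Positivity of $f^*$ cannot be dropped.] For $q=0.5$ and the basic prior, $H_n=O_P(1)$, while $\inf_nE^*\Pi_n(A)>0$ and $E^*\Delta_n\asymp n$.*

*(c) [Bad misspecification without hypercompression.] Let $q=0.6$ and $\beta\in(1/2,1)$. There is a countable extension of the model, with bounded density ratios and unique optimum $\tilde f$, and a prior satisfying the condition of Theorem 2 and $\sum\pi^{3/4}<\infty$, such that almost surely*
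$$-H_n\asymp n^\beta,\qquad\Pi_n(A)\to1,\qquad\Delta_n/n\to d.$$
*Moreover, almost surely $\bar f_i$ is bounded away in total variation from the entire model, for a set of $i$ of positive lower density.*

In (a) and (b), comparing the means of $Y$ gives $\mathrm{TV}(\bar f_n,\tilde f)\ge0.08\,\Pi_n(A)$, so the predictive distribution fails as well.

For $q=0.6$, $\tilde f$ remains optimal up to $p=1$, because $1.96^3\cdot0.36^2<1$. On the segment ending at $p=1$, estimate (8) below gives $\gamma=2(p\log\lambda_1+(1-p)\log\lambda_0)_+$ for the basic prior. Example (a) therefore lies exactly at the critical point. It also shows that Corollary 2 is false with $t'=t$.

## 6 Discussion, Open Problems and Conclusion

GvO's question has a positive answer under either of two sets of conditions: away from the critical point, under the assumptions of Theorem 2; or with a positive true density and redundancy $o_P(\sqrt n)$. Without such conditions the answer is negative.

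The statements about the posterior are restricted to refutable sets for a reason. Hellinger consistency can fail even for a correct model (Barron, Schervish and Wasserman, 1999), where hypercompression is ruled out.

### 6.1 Related Work I: Bayesian Behavior under Misspecification

Berk (1966), Kleijn and van der Vaart (2006), De Blasi and Walker (2013) and Ramamoorthi, Sriram and Martin (2015) give sufficient conditions for consistency. In the infinite-dimensional results, these rely on tests or coverings that control likelihood ratios under $P^*$. Mildner (2026) treats general Gibbs posteriors. Our results need tests under $\tilde P$ only, and they come with converses.

The closest line of work concerns the central condition (van Erven et al., 2015; Grünwald and Mehta, 2020; de Heide et al., 2020). At learning rate 1 it requires $E^*r_\theta\le1$ for *all* $\theta$. This excludes hypercompression for every prior at once, and it yields convergence at smaller learning rates. We keep learning rate 1 and allow the central condition to fail. We ask only whether the prior actually used exploits that failure.

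Bariletto and Walker (2025) derive a necessary condition for inconsistency of correct models. For finitely many tied hypotheses, fluctuations of order $\sqrt n$ follow from the central limit theorem; see Yang (2007) and GvO's Bernoulli example. Theorem 3 obtains them for arbitrary priors.

### 6.2 Related Work II: Sources of the Techniques

The half-space bound (4) is essentially due to Schwartz (1965). The use of square roots of restricted marginal likelihoods follows Walker (2004). The proof of Theorem 3 uses the projection of Hoeffding (1948). Related lower bounds on fluctuations of free energies are due to Wehr and Aizenman (1990) and Chatterjee (2019). The example is a variant of the construction of Grünwald and Langford (2007), tuned to its critical point.

### 6.3 Future Work and Open Problems

1. Do rates transfer when $f^*/\tilde f$ is unbounded, as it is for heteroskedastic Gaussian noise?
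2. Is there an analogue of Theorem 3 for dependent data? Our proof depends on the symmetry of $H_n$.

## A Transfer of Rates (proofs of Theorem 1 and its corollaries)

**Proof of Theorem 1.** Put $u=4BK/(sn)$ and $W=\{\theta:E^*r_\theta>1+u\}$.

*Hypotheses outside $W$.* Generate each outcome by first drawing a label, which selects $\tilde P$ with probability $s$ and $P^*$ otherwise. Let $N$ be the number of $\tilde P$-points. Condition on the labels and on these points. Each remaining point multiplies the expected likelihood ratio of any $\theta\notin W$ by at most $1+u$. Conditional Jensen gives
$$E_t\sqrt{M_n(A\setminus W)}\le e^{un/2}E\rho_N(A)\le e^{2BK/s}\big(\rho_{\lfloor sn/2\rfloor}(A)+e^{-sn/8}\big).$$
The last step uses monotonicity of $\rho$ and Chernoff's bound $P(N\le sn/2)\le e^{-sn/8}$. By Markov's inequality,
$$P_t\big(M_n(A\setminus W)>e^{-2K}\big)\le e^{3BK/s}\big(\rho_{\lfloor sn/2\rfloor}(A)+e^{-sn/8}\big).\tag{5}$$

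*Hypotheses in $W$.* Since $E^*r_\theta\le B$, we may assume $u<B-1$; otherwise $W$ is empty. The measure $R=(B\tilde P-P^*)/(B-1)$ is a probability distribution, and
$$P_t=(t+s/B)\,P^*+s(1-1/B)\,R.$$
For $\theta\in W$,
$$E_Rr_\theta=\frac{B-E^*r_\theta}{B-1}\le1-\frac u{B-1}.$$
Generate the sample with labels for this second decomposition. Let $N'$ count the $R$-points, and let $H'$ be the value of $H$ computed from the $P^*$-points alone. Given the labels and the $P^*$-points, the expectation of $M_n(W)$ is at most $e^{H'}(1-u/(B-1))^{N'}$. The binomial generating function gives
$$E\big[M_n(W)\mathbf 1\{H'\le K\}\big]\le e^K(1-su/B)^n\le e^{-3K}.$$
Given the labels, $H'$ is distributed as $H_{n-N'}$ under $P^*$. Hence
$$P_t\big(M_n(W)>e^{-2K}\big)\le\max_{k\le n}P^*(H_k>K)+e^{-K}.\tag{6}$$
Outside the events in (5) and (6) and the event $\{H_n<-K\}$, we have $\Pi_n(A)\le2e^{-K}$. ∎

**Proof of Corollary 1.** Take $K=(C+2)n\epsilon_n^2$. The first two terms in Theorem 1 tend to zero by Condition 3 and (1). Since $K\to\infty$ and $K=o(n)$, so do $e^{-K}$ and $e^{3BK/s-sn/8}$.

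For large $n$, $k=\lfloor sn/2\rfloor\ge sn/4$. The monotonicity assumptions give $\epsilon_n\le\epsilon_k\le2\epsilon_n/\sqrt s$. For $A=\{h>2J\epsilon_n/\sqrt s\}$, Condition 1 yields $\rho_k(A)\le e^{-Dsn\epsilon_n^2/4}$. The remaining term therefore tends to zero if $D>12B(C+2)/s^2$. ∎

**Proof of Corollary 2.** Replacing $P^*$ by $P_{t'}$, we may assume $t'=1$. Constants below do not depend on $n$ or $K$.

*Upper bound.* Let $n\ge4/s$ and $K\ge K_0=\log(n/\pi(\tilde\theta))$. Then $P_t(H_n<-K)=0$. Choose $c_1>0$ such that $K\le c_1n$ implies $e^{3BK/s-sn/8}\le e^{-K}$. Apply Theorem 1 and (3) to $A=\{h^2>C_1K/n\}$, with $C_1\ge2/c_1$ sufficiently large. Since $h^2\le2$, for $K\le c_1n$ we obtain
$$P_t\Big(\int h^2d\Pi_n>\frac{C_1K+4}n\Big)\le P^*\big(\max_{k\le n}H_k>K\big)+Ce^{-K}.$$
For $K>c_1n$ the left side is zero. Integration over $K\ge K_0$ gives
$$E_t\int h^2d\Pi_n\le C\,(G_n(1)+\log n)/n.$$
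Using $\log x\le x-1$ and the bounded ratios,
$$\Delta_{i+1}-\Delta_i\le\int(r_\theta-1-\log r_\theta)(Z_{i+1})\,d\Pi_i\le C\int(\sqrt{r_\theta(Z_{i+1})}-1)^2\,d\Pi_i.$$
Given the past, the right side has expectation at most $CB\int h^2d\Pi_i$. Summing over $i<n$ proves the upper bound.

*Lower bound.* Optimality gives $E_t\log r_\theta\le s\tilde E\log r_\theta\le-sh^2(\theta)$. Also $E_t\log^2r_\theta\le Ch^2(\theta)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, there is a $\lambda>0$ with $E_tr_\theta^\lambda\le1$ for all $\theta$. By Jensen's inequality, $e^{\lambda U_k}$ is a supermartingale. Ville's inequality gives $E_t\max_{k\le n}U_k\le1/\lambda$. By (2), $G_n(t)\le E_t\Delta_n+1/\lambda$.

*Exponents.* Let $a(t)$ and $b(t)$ be the growth exponents of $G_n(t)$ and $E_t\Delta_n$. We have shown that $a(t)\le b(t)\le a(t')$ for $t<t'$. So $a$ is monotone, and $a=b$ at each of its continuity points in $(0,1)$. ∎

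## B The Phase Transition (proof of Theorem 2)

We repeatedly use the following consequence of Markov's inequality and Borel–Cantelli, also conditionally.

**(F)** If $V_n\ge0$ and $EV_n\le v_n$, then almost surely $V_n\le n^2v_n$ for all large $n$.

The next lemma reduces refutable sets to half-spaces. Its proof follows that of the theorem.

**Lemma 1.** *Let $P$ satisfy $\ell=dP/d\tilde P>0$ and $D(P\|\tilde P)<\infty$. For every refutable $A$ there is a half-space $W$ such that, $P$-almost surely, $M_n(A\setminus W)\to0$ exponentially fast.*

**Proof of Theorem 2.** *Range of $\gamma$.* For each $\epsilon>0$, a set of positive prior mass has $E_t\log r_\theta>-\epsilon$. The strong law, Fubini's theorem and Fatou's lemma give $e^{\epsilon n}M_n(\Theta)\to\infty$. Hence
$$\liminf H_n/n\ge0\quad P_t\text{-a.s.}\tag{7}$$
Put $\ell=dP_t/d\tilde P$ and $D_t=E_t\log\ell\le tD(P^*\|\tilde P)$. The process $M_n(\Theta)/\prod_{j\le n}\ell(Z_j)$ is a $P_t$-supermartingale, so (F) gives $\gamma(t)\le D_t$. In particular $\gamma(0)=0$.

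*Monotonicity.* For $t<t'$, generate the sample with labels from
$$P_t=(t/t')P_{t'}+(1-t/t')\tilde P.$$
Let $N_n$ count the $P_{t'}$-points among the first $n$. Let $H'_k$ be the value of $H$ on the first $k$ such points. Let $\mathcal G$ be generated by all labels and all $P_{t'}$-points. Then $E[M_n(\Theta)\mid\mathcal G]=e^{H'_{N_n}}$ and $N_n/n\to t/t'$. By (F), $\gamma(t)\le(t/t')\gamma(t')$.

*Part (a).* Choose $t'>t$ with $\gamma(t')=0$. Since $\ell\ge1-t>0$, Lemma 1 supplies a half-space $W$. Apply (4), using as prior the posterior based on the $P_{t'}$-points among the first $n$:
$$E\big[\sqrt{M_n(W)}\mid\mathcal G\big]\le e^{H'_{N_n}/2}(1-u^2/2)^{n-N_n}.$$
Almost surely, the right side decays exponentially. By (F), so does $M_n(W)$. Lemma 1 and (7) finish the proof.

*Part (b).* Write $\gamma=\gamma(t)>0$. Choose $B\ge\max(1,\gamma)$ so large that $w=\max(1,\ell/B)$ satisfies $E_t\log w\le\gamma/8$. This is possible because $D_t<\infty$. Let
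$$W=\{\theta:E_\theta\min(\ell,B)>\tilde E\min(\ell,B)+\gamma/8\}.$$
Dividing by $B$ shows that $W$ is a half-space. For $\theta\notin W$,
$$E_t[r_\theta/w]=E_\theta\min(\ell,B)\le1+\gamma/8.$$
Applying (F) to $M_n(W^c)/\prod_{j\le n}w(Z_j)$ gives
$$\limsup\tfrac1n\log M_n(W^c)\le\gamma/4.$$

For $i<n$, the variable $e^{H_n-H_i}/\prod_{i<j\le n}\ell(Z_j)$ has mean at most 1. Apply (F) to the sum of these variables over $i$, and then use the strong law. Almost surely, uniformly in $i\le n$,
$$H_n-H_i\le(n-i)D_t+o(n).$$
Set $a=\gamma/(2D_t)$. Along a subsequence with $H_n/n\to\gamma$, every $i\in[(1-a)n,n]$ has $H_i\ge(\gamma/2-o(1))n$. So eventually $\Pi_i(W^c)\le e^{-\gamma n/5}$ for all these $i$. ∎

**Proof of Lemma 1.** Let $\rho_k(A)\le C\kappa^k$ for all $k\ge0$, with $0<\kappa<1$. Since $\ell>0$, we have $\tilde E\min(\ell/\delta,1)\to1$ as $\delta\downarrow0$. Fix $\delta$ such that $\mu=\tilde E\min(\ell,\delta)>\delta\kappa$, and put $u=(\mu-\delta\kappa)/2$. Split $P=Q_1+Q_2$, where
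$$dQ_1=\min(\ell,\delta)\,d\tilde P,\qquad dQ_2=(\ell-\delta)_+\,d\tilde P.$$
These measures have masses $\mu$ and $1-\mu$.

Choose $B\ge1$ such that $w=\max(1,\ell/B)$ has $E_P\log w\le u$. The function $\phi=(\ell-\delta)_+/w$ takes values in $[0,B]$, so $W=\{\theta:E_\theta\phi>\tilde E\phi+u\}$ is a half-space. For $\theta\notin W$,
$$\int(r_\theta/w)\,dQ_2=E_\theta\phi\le1-\mu+u.$$

Let $M'_n=M_n(A\setminus W)/\prod_{j\le n}w(Z_j)$, and expand $P^{\otimes n}=(Q_1+Q_2)^{\otimes n}$. Consider a term with $k$ factors $Q_1$. Apply Cauchy–Schwarz to the other $n-k$ coordinates, and then use $w\ge1$ and $Q_1\le\delta\tilde P$. This gives
$$E_P\sqrt{M'_n}\le\sum_{k=0}^n\binom nk\delta^k\rho_k(A)\big[(1-\mu)(1-\mu+u)\big]^{(n-k)/2}\le C(\delta\kappa+1-\mu+u)^n=C(1-u)^n.$$
By (F), $\limsup n^{-1}\log M'_n\le-2u$. The strong law for $\log w$ now gives $\limsup n^{-1}\log M_n(A\setminus W)\le-u$. ∎

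## C The Square-Root Law (proof of Theorem 3)

The main step is an occupation bound, which we prove after deducing the theorem from it.

**Lemma 2.** *Let $\Pi(A)>0$, and let $\bar f_i^A$ be the predictive density of the posterior conditioned on $A$. For $b>0$ put $\tau_b=\tilde E(1-bf^*/\tilde f)_+$. For every bounded interval $I$,*
$$\sum_{i=0}^{n-1}E^*\Big[\mathrm{TV}^2(\bar f_i^A,\tilde f)\,\mathbf 1\{\log M_i(A)\in I\}\Big]\le12n\tau_b+11(|I|+2)(1+\sqrt{bn}).$$

**Proof of Theorem 3.** Since $f^*>0$, we have $\tau_b\to0$ as $b\to\infty$. Letting first $n$ and then $b$ tend to infinity shows that the sum in Lemma 2 is $o(n)$ whenever $|I|=o(\sqrt n)$. Taking $A=\Theta$ proves (a).

For (b), take $W$ from Lemma 1. If $\Pi(A\cap W)>0$, then $\mathrm{TV}(\bar f_i^{A\cap W},\tilde f)$ is bounded below by a positive constant. By Lemma 2, only $o_P(n)$ indices $i<n$ have $|\log M_i(A\cap W)|\le3K_n$. At all other indices, $H_i\le K_n$ forces $M_i(A\cap W)<e^{-3K_n}$. If $\Pi(A\cap W)=0$, this inequality is trivial.

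By Lemma 1, $M_i(A\setminus W)\le e^{-3K_n}$ for all but $o_P(n)$ indices $i<n$. At each remaining index with $|H_i|\le K_n$, we have $\Pi_i(A)\le2e^{-2K_n}\le e^{-K_n}$ once $n$ is large.

Finally, suppose the redundancy is $o_P(\sqrt n)$. A diagonal argument gives $K'_n\ge K_n$ with $K'_n=o(\sqrt n)$ and $n^{-1}\sum_{i<n}P^*(H_i<-K'_n)\to0$. Applying (a) and (b) with $K'_n$ proves the last assertion. ∎

**Proof of Lemma 2.** Write $M_i=M_i(A)$ and $\bar r_i=\bar f_i^A/\tilde f$, so that $M_{i+1}=M_i\bar r_i(Z_{i+1})$. Let $I$ have endpoints $a_0\le a_1$, and define
$$\psi(y)=\log\frac{y+e^{a_0}}{y+4e^{a_1}},\qquad y\ge0.$$
This function is increasing and concave. It satisfies $0\le y\psi'(y)\le1$, and its range has length $\omega=|I|+\log4$. Put
$$\Gamma(M,x)=\psi(M)+M\psi'(M)(x-1)-\psi(Mx)\ \ge0.$$
If $\log M\in I$ and $0\le y\le M$, then
$$-\psi''(y)=\frac1{(y+e^{a_0})^2}-\frac1{(y+4e^{a_1})^2}\ge\frac1{4M^2}-\frac1{16M^2}.$$
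So Taylor's theorem gives $\Gamma(M,x)\ge\frac3{32}(1-x)_+^2$ whenever $\log M\in I$.

Define $g_i(z)=E^*[\psi(M_i\bar r_i(z))-\psi(M_i)]$. The variable $\psi(M_{i+1})$ is symmetric in $Z_1,\dots,Z_{i+1}$. Its centered conditional expectation given $Z_j$ is therefore $g_i(Z_j)-E^*g_i$, for each $j\le i+1$. These projections are orthogonal, so Bessel's inequality gives
$$(i+1)\operatorname{Var}^*g_i\le\operatorname{Var}^*\psi(M_{i+1})\le\omega^2/4.$$

Let $\nu=\min(\tilde P,bP^*)$, a measure of mass $1-\tau_b$. Its density with respect to $P^*$ has variance at most $b$. By Cauchy–Schwarz,
$$\int g_i\,d\nu\ge(1-\tau_b)E^*g_i-\frac{\omega\sqrt b}{2\sqrt{i+1}}.$$
On the other hand, $\nu\le\tilde P$ implies $\int(\bar r_i-1)\,d\nu\le\tau_b$. Hence
$$\int g_i\,d\nu\le\tau_b-E^*\int\Gamma(M_i,\bar r_i)\,d\nu.$$
Combine the two inequalities and sum over $i<n$. The sum of the $E^*g_i$ telescopes and is at least $-\omega$. Also $\sum_{i<n}(i+1)^{-1/2}\le2\sqrt n$. Thus
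$$\sum_{i<n}E^*\int\Gamma(M_i,\bar r_i)\,d\nu\le n\tau_b+\omega(1+\sqrt{bn}).$$
On the event $\{\log M_i\in I\}$,
$$\mathrm{TV}^2(\bar f_i^A,\tilde f)\le\tilde E(1-\bar r_i)_+^2\le\tau_b+\tfrac{32}3\int\Gamma(M_i,\bar r_i)\,d\nu.$$
Taking expectations and summing proves the lemma. ∎

## D The Counterexamples (proof of Theorem 4)

Put
$$L_n(j)=\prod_{i\le n}r_j(Z_i),\qquad S_n=\sum_{j\ge1}j^{-2}L_n(j),\qquad\Lambda_n=\prod_{i\le n}\lambda_{Y_i}.$$
Given $Y_1,\dots,Y_n$, the variables $V_j=\sqrt{L_n(j)}/\Lambda_n$ are i.i.d. copies of a variable $V$ with mean 1. Moreover $S_n/\Lambda_n^2=\sum_jV_j^2/j^2$.

Work conditionally on $Y_1,\dots,Y_n$, and let $x>0$. Truncating at $V_j\le xj$ and using $\sum_{j\ge y}j^{-2}\le2/y$ gives
$$P(S_n>x^2\Lambda_n^2)\le\sum_jP(V>xj)+x^{-2}E\Big[V^2\sum_{j\ge V/x}j^{-2}\Big]\le\frac3x.$$
Independence gives
$$P(S_n<x^2\Lambda_n^2)\le\prod_jP(V<xj)\le e^{-E\lfloor V/x\rfloor}\le e^{1-1/x}.$$
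Consequently, for every value of $p$,
$$\log S_n-2\log\Lambda_n\ \text{ is }O_P(1),\text{ and almost surely }O(\log n).\tag{8}$$

Under the basic prior, $e^{H_n}=(1+c_0S_n)/2$ for a constant $c_0>0$, and the posterior odds of $A$ are $c_0S_n$. By (2),
$$E^*\Delta_n=E^*H_n+d\sum_{i<n}E^*\Pi_i(A),\qquad-\log2\le H_n\le n\log2.\tag{9}$$

*Part (a).* Here $\log\Lambda_n$ is a nondegenerate centered random walk with bounded steps. Its running maximum is $O_P(\sqrt n)$, so by (8) the same holds for $H_n$. The central limit theorem and (8) give $E^*\Pi_n(A)\to1/2$. Now apply (9).

*Part (b).* Here $\Lambda_n=1$, so $H_n=O_P(1)$. Taking $x=1/2$ above gives $P^*(S_n\ge1/4)\ge1-1/e$. Now apply (9).

*Part (c).* Fix $\alpha\in(\beta,1)$. Add to the model the densities $f'_k(1\mid x)=(1-1/k)/2$ for $k\ge2$. Their excess risks are at least $(2p-1)/k>0$, and they converge uniformly to $\tilde f$. Give $\tilde f$ no prior mass, and give mass $1/2$ to each of the two families, with
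$$\pi(f'_k)\propto e^{-k^{\alpha/(1-\alpha)}},\qquad\pi(f_j)\propto j^{-2}e^{-(\log j)^\beta}.$$
The stated conditions on the model and the prior hold. The estimates that follow hold almost surely for large $n$.

The likelihood ratio of $f'_k$ is at most $\exp(-\sum_{i\le n}(2Y_i-1)/k)\le e^{-cn/k}$. Splitting at $k=n^{1-\alpha}$ gives $M_n(A^c)\le e^{-c'n^\alpha}$.

By (8) and Hoeffding's inequality, $|\log S_n|=O(\sqrt{n\log n})=o(n^\beta)$. Hoeffding's inequality and a union bound also give a $c>0$ with $L_n(j)\le e^{-cn}$ for all $j\le e^{cn}$. Since $L_n(j)\le2^n$, the indices $j>3^n$ contribute at most $(2/3)^n$ to $S_n$.

So the indices outside $(e^{cn},3^n]$ contribute an exponentially small amount to both $S_n$ and $M_n(A)$. Inside this range, $(\log j)^\beta\asymp n^\beta$. Therefore $-\log M_n(A)\asymp n^\beta$. As $\alpha>\beta$, it follows that $-H_n\asymp n^\beta$ and $\Pi_n(A)\to1$. The strong law for bounded martingale differences gives $U_n/n\to-d$, and hence $\Delta_n/n\to d$.

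Finally, let $e_i$ be the excess log-risk of $\bar f_i$ over $\tilde f$. The process $H_n+\sum_{i<n}e_i$ is a martingale with bounded increments, so $n^{-1}\sum_{i<n}e_i\to0$. Since $e_i\ge-\log2$, the set $\{i:e_i\le d/2\}$ has positive lower density.

All densities in the model are at least $0.02$, so log-risk is Lipschitz in total variation on their mixtures. For $i$ in this set, $\bar f_i$ is therefore bounded away from every $f_j$. For large $i$ it is also bounded away from $\tilde f$ and every $f'_k$. Indeed, these give $Y$ a mean of at most $1/2$, whereas its mean under $\bar f_i$ tends to $0.66$. ∎
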